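# An Exact Sum Rate for Aggregation of Independent Noisy Observations: Odd Numbers of Sensors at Low Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fair binary source is observed by $L$ sensors through independent binary symmetric channels with crossover probability $p\in(0,1/2)$. The sensors encode separately, and an observer estimates the source under Hamming distortion. This is the binary CEO problem. For every odd $L$, we determine its least sum rate exactly on an interval of distortions that starts at the smallest attainable one. Quantization with identical symmetric test channels of crossover probability $d$, followed by binning and a majority vote, is optimal among all codes whenever $d<d_0(p)$. The threshold $d_0(p)$ is positive and independent of $L$, but we do not compute it. At the endpoint $d=0$, computing the majority of the observations requires the full Slepian–Wolf rates. The converse compares the true votes with a replica drawn from the observer's posterior.

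## I. Introduction

This paper concerns the communication cost of a collective decision made from noisy observations. More sensors give a better decision, but they share a limited capacity and must compress. Murayama and Davis [1] studied this tradeoff for a fair binary source. They assumed identical quantizers with independent errors, separate decompression, and a majority vote, and they computed the resulting decay rate of the error probability. These assumptions describe one scheme. A designer also wants to know the least capacity that *any* scheme needs, and whether a vote among identical sensors attains it.

That question is the CEO problem of Berger, Zhang and Viswanathan [2], who found the error exponent for infinitely many sensors and diverging capacity. Exact solutions at finite capacity exist for the quadratic Gaussian model [3], [4], an erasure model [5], and logarithmic loss [6]. For binary symmetric observations under Hamming distortion, the known bounds do not meet; see [7].

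The closest recent results are those of Chen, Sun and Xu [8], [9]. They prove that Berger–Tung coding is optimal at low distortion for two encoders, when the decoder must reproduce the observations themselves. The CEO problem has a further difficulty: the observer might save rate by learning the outcome of a vote without learning the votes. Körner and Marton [10] showed that this is possible for parity. The criterion of Han and Kobayashi [11] excludes such savings for functions that separate all inputs differing in both of two arguments, a property that majority lacks.

We prove that there is no such saving for an odd number of sensors with sufficiently fine quantization. This gives the exact sum rate at low distortion, for every noise level $p\in(0,1/2)$ and uniformly in the number of sensors. To our knowledge, the exact sum rate in this regime was not known for any $L\ge3$.

Section II defines the model, and Section III states the results. The proofs are given in Section IV. Section V discusses consequences and limitations.

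## II. System Model

This section allows arbitrary block codes, and then describes the scheme that turns out to be optimal. Logarithms are natural, and $H_2$ is the binary entropy function.

### A. Sensors with Arbitrary Codes

The source $\mathbf X=(X_1,\dots,X_n)$ consists of independent fair variables with values $\pm1$. Sensor $a\in\{1,\dots,L\}$ observes $\mathbf Y_a$, obtained by flipping each symbol with probability $p\in(0,1/2)$. All flips are independent. The sensor sends a function $W_a$ of $\mathbf Y_a$ taking at most $e^{nR_a}$ values. From $W=(W_1,\dots,W_L)$ the observer computes $\hat{\mathbf X}$, with distortion
$$\frac1n\sum_{i=1}^nP(\hat X_i\ne X_i).$$

A rate vector is *achievable at $D$* if, for every $\delta>0$, some code has rates at most $R_a+\delta$ and distortion at most $D+\delta$. Let $C_L(D)$ be the infimum of $\sum_aR_a$ over these vectors. Throughout, $L=2l+1$ is odd.

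### B. Quantization, Binning and Majority Vote

For a single source symbol, let $\hat Y_a$ be $Y_a$ flipped independently with probability $d$. Each $\hat Y_a$ then differs from $X$ with probability
$$\rho=p(1-d)+(1-p)d .$$
Their majority errs with probability
$$D_*(d)=\sum_{k>l}\binom Lk\rho^k(1-\rho)^{L-k}. \tag{1}$$
The Berger–Tung theorem [12], [13], stated for $L$ encoders in [5], shows that this distortion is achievable with sum rate $I(Y_1,\dots,Y_L;\hat Y_1,\dots,\hat Y_L)$. This equals
$$C_*(d)=\ln2+L\,[H_2(\rho)-H_2(d)]-H_*(d), \tag{2}$$
where
$$H_*(d)=H(X|\hat Y_1,\dots,\hat Y_L)=\sum_{k=0}^L\binom Lk\rho^k(1-\rho)^{L-k}\ln\Big[1+\Big(\frac{1-\rho}{\rho}\Big)^{2k-L}\Big].$$
No code has distortion below $D_*(0)$, the Bayes error given all observations.

## III. Statement of Results

We state the exact sum rate, its endpoint, and its behavior for large systems.

### A. Exact Sum Rate

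**Proposition 1.** *For every $p\in(0,1/2)$ there is $d_0(p)>0$ such that, for every odd $L$ and every $0\le d<d_0(p)$,*
$$C_L\big(D_*(d)\big)=C_*(d).$$

### B. Computing the Majority

**Proposition 2.** *Let $p\in(0,1/2)$ and let $L$ be odd. A rate vector is achievable at $D_*(0)$ if and only if*
$$\sum_{a\in A}R_a\ge H(Y_A|Y_{A^c})\quad\text{for all }A\subseteq\{1,\dots,L\}.$$
*The same inequalities characterize the rates at which the symbolwise majority of the observations can be computed with vanishing symbol error probability.*

Thus the majority, one bit per position, costs as much as all the observations together.

### C. Large-Scale Aggregation

Fix $0<d<d_0(p)$ and let $L\to\infty$ through odd values. By (1) and (2),
$$-\frac{\ln D_*(d)}{C_*(d)}\longrightarrow-\frac{\ln\big(2\sqrt{\rho(1-\rho)}\big)}{H_2(\rho)-H_2(d)} .$$
This is the decay rate of [1], with the rate per sensor reduced from $\ln2-H_2(d)$ to $H_2(\rho)-H_2(d)$. Proposition 1 shows that the underlying scheme is optimal already at each finite odd $L$. Since $d_0$ is independent of $L$, the solved range covers an interval of sum rates of length proportional to $L$. Over this range the distortion varies by a factor exponential in $L$.

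## IV. Analysis

The converse has four steps. We first bound the information that the sensors carry about their own noise. We then extract a vote from each sensor, show that these votes have nearly the ideal statistics, and prove that the observer cannot remain uncertain about them where it matters.

Several devices are borrowed. The entropy decomposition (11) is standard in CEO converses [3]–[6]. Conditionally independent copies were used for information inequalities by Zhang and Yeung [15], and their exchangeability is the Nishimori symmetry [16]. The chain rule in random order is the device behind the area theorem [17]. Averaging over random chains goes back to Lubell [18].

### A. Notation and Elementary Bounds

Assume $0<d<d_0\le1/4$, and put
$$\theta=1-2p=\tanh J,\qquad m=1-2d,\qquad \theta m=\tanh\gamma,\qquad \lambda=\ln(1/d).$$
The letters $K$ and $\kappa$ denote positive constants that depend only on $p$ and may change from line to line. We decrease $d_0$ finitely many times, in ways that depend only on $p$.

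Relative entropy is written $\mathrm{KL}$, or $\mathrm{kl}$ for Bernoulli parameters. We use two standard facts. The relative entropy from a product law is at least the sum of the marginal relative entropies. For two laws on $\pm1$ with means in $[-\theta,\theta]$, it is at most $K$ times the squared difference of the means.

Define
$$\phi(z)=\ln2-H_2\Big(\frac{1-z}2\Big),\qquad c(z)=\phi(z)-\phi(\theta z),$$
$$B(z,t)=c(z)-c(t)-c'(t)(z-t).$$
Then $0\le c\le\ln2$ and $c(m)=H_2(\rho)-H_2(d)$.

Consider one symbol $X$, one observation $Y$, and a Markov chain $X-Y-Z$. Put $z=E[Y|Z]$. Bayes' rule gives
$$P(Z|X=x)=P(Z)(1+\theta xz),\qquad P(Y=y|Z,X=x)=P_z(y|x):=\frac{(1+yz)(1+\theta xy)}{2(1+\theta xz)} . \tag{3}$$
The chain rule gives, for $t\in(-1,1)$ depending on $Z$,
$$I(Y;Z|X)=E\,c(z),\qquad E\big[\mathrm{KL}\big(P_z(\cdot|X)\,\|\,P_t(\cdot|X)\big)\,\big|\,Z\big]=B(z,t). \tag{4}$$

For $t=\pm m$ and $u=|z-t|$, we have
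$$\lambda u^2\le K\big(u+\lambda\sqrt d\big)B(z,t),\qquad B(z,t)\le\lambda . \tag{5}$$
To see this, note that $(1-\theta^2)\phi''\le c''\le\phi''$. Hence $B$ lies between $(1-\theta^2)\,\mathrm{kl}(y\|d)$ and $\mathrm{kl}(y\|d)$, where $y=(1-z\operatorname{sgn}t)/2$ and $u=2|y-d|$. If $y\le\sqrt d$, Taylor's formula gives $\mathrm{kl}(y\|d)\ge(y-d)^2/(2\sqrt d)$. If $y\ge\sqrt d$, then $\mathrm{kl}(y\|d)\ge y\ln(y/d)-y\ge\lambda y/4$. This proves (5).

In particular, $\lambda u^2\le KB(z,t)$. We write $B_0(z)=B(|z|,m)$.

### B. A Stable Inequality for One Symbol

Let $z_1,\dots,z_L$ be independent, finitely valued, mean-zero variables in $[-1,1]$. By (3), the Bayes error of conditionally independent sensors with these posterior means is
$$P_e=\tfrac12E\min_{x=\pm1}\prod_a(1+\theta xz_a).$$

**Lemma 3.** *There is $\Lambda\in[\kappa\lambda,K\lambda]$, depending only on $p,d,L$, such that for all such variables*
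$$\sum_aE[c(z_a)-c(m)]+\Lambda\ln\frac{P_e}{D_*}\ \ge\ \kappa\sum_aE\,B_0(z_a). \tag{6}$$

*Proof.* Let $M$ be binomial$(L,\rho)$, and put $r=E[M|M>l]/L>1/2$. Define
$$\psi(z)=r\ln(1-\theta z)+(1-r)\ln(1+\theta z),\qquad \Lambda=-c'(m)/\psi'(m).$$
For $z\ge0$ we have $\psi'(z)\le-\theta^2z$ and $\psi(-z)\ge\psi(z)$. The first two derivatives of $\psi$ are bounded, and $c'(m)$ is of order $\lambda$. So $\Lambda$ has the stated size.

*Step 1: one sensor.* For $0\le z\le1$,
$$c(z)-c(m)+\Lambda[\psi(z)-\psi(m)]\ge\kappa B_0(z). \tag{7}$$
Indeed, the left side is at least $B_0(z)-K\lambda(z-m)^2$. By (5), this is at least $B_0(z)/2$ when $|z-m|$ is below a small constant $\eta_0$. For small $d$, the only other case is $z<m-\eta_0$. There $\psi(z)-\psi(m)\ge\kappa$, so the left side is at least $\kappa\lambda-\ln2$. This suffices because $B_0\le\lambda$.

*Step 2: reduction to two atoms.* The difference of the two sides of (6) is concave in the law of each $z_a$. Every mean-zero law is a mixture of mean-zero laws with at most two atoms, so we may assume that all laws are of this form. Put
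$$\delta_a=E\big||z_a|-m\big|,\qquad\bar\delta=\frac1L\sum_a\delta_a .$$
Call a sensor *good* if $\delta_a\le\eta$, where $\eta\le1/8$ will be chosen later.

A good sensor has atoms $z_a(+)>0>z_a(-)$, with probabilities that we denote by $w_a(\pm)/2$. Since $Ez_a=0$,
$$|w_a(s)-1|\le2\delta_a,\qquad |z_a(s)-ms|\le3\delta_a .$$
For any other sensor, put $w_a(\pm)=1$, and let $z_a(+)$ and $z_a(-)$ be the maximum and minimum of two independent copies of $z_a$.

For $s\in\{\pm1\}^L$, define
$$\Pi_x(s)=\prod_a\frac{w_a(s_a)\,(1+\theta xz_a(s_a))}{2},\qquad \xi_a(x,s_a)=\ln\frac{w_a(s_a)\,(1+\theta xz_a(s_a))}{1+\theta mxs_a}.$$
Then $P_e=\frac12E\sum_s\min_x\Pi_x(s)$ and $|\xi_a|\le K_\eta\delta_a$, where $K_\eta$ depends on $p$ and $\eta$. Put $\Xi=K_\eta L\bar\delta$. Suppose first that $\bar\delta\le\eta'$, with $\eta'$ so small that $\Xi/\gamma\le L/8$.

*Step 3: a random chain.* Change the signs from $-$ to $+$ one at a time, in uniformly random order. Let $s^j$ be the resulting vector with $j$ plus signs. Along this chain, $\ln(\Pi_+/\Pi_-)$ is nondecreasing and lies within $2\Xi$ of $2\gamma(2j-L)$. Hence the first index $k$ with $\Pi_+(s^k)\ge\Pi_-(s^k)$ satisfies
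$$|k-l-1|\le\Xi/\gamma .$$
Put
$$A_-=\sum_{j\ge k}\binom Lj\Pi_-(s^j),\qquad A_+=\sum_{j<k}\binom Lj\Pi_+(s^j).$$
Then $P_e=\frac12E(A_++A_-)$, so $\ln P_e\ge\frac12E(\ln A_++\ln A_-)$.

With $\alpha_k=P(M\ge k)$, Jensen's inequality gives $\ln A_-\ge\ln\alpha_k+\Phi(k)$, where
$$\Phi(k)=\sum_jP(M=j\,|\,M\ge k)\sum_a\xi_a(-,s^j_a).$$
For a fixed index $j$, the difference $\Phi(j+1)-\Phi(j)$ is a nonnegative combination of the increments of the inner sum along the chain. The coefficients add up to
$$E[M|M\ge j+1]-E[M|M\ge j],$$
which is at most one because the binomial law is log-concave. Each increment has expected absolute value at most $2\Xi/L$. Summing over the possible range of $k$ gives
$$E\Phi(k)\ge E\Phi(l+1)-\frac{K\Xi^2}L=\sum_aE\big[r\xi_a(-,+)+(1-r)\xi_a(-,-)\big]-\frac{K\Xi^2}L .$$
The same argument applies to $A_+$, with all signs reversed and $\alpha_{L+1-k}$ in place of $\alpha_k$.

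Next,
$$\alpha_k=L\binom{L-1}{k-1}\int_0^\rho u^{k-1}(1-u)^{L-k}\,du .$$
The Cauchy–Schwarz inequality therefore gives, for $|t|\le L/8$,
$$\sqrt{\alpha_{l+1+t}\,\alpha_{l+1-t}}\ \ge\ D_*\binom{2l}{l+t}\Big/\binom{2l}{l}\ \ge\ D_*e^{-Kt^2/L}.$$
Combining these bounds,
$$\ln\frac{P_e}{D_*}\ge\sum_a\frac12\sum_{s=\pm}E\big[\ln w_a(s)+\psi(sz_a(s))-\psi(m)\big]-K_\eta L\bar\delta^2 .$$
For a sensor that is not good, the summand is at least $E\psi(|z_a|)-\psi(m)$. For a good sensor, it differs from this quantity by at most $K\delta_a^2$, with $K$ independent of $\eta$. By (7), the left side of (6) is therefore at least
$$\kappa\sum_aEB_0(z_a)-K\lambda\sum_{a\text{ good}}\delta_a^2-K_\eta\lambda L\bar\delta^2. \tag{8}$$
By (5) and Cauchy–Schwarz,
$$\lambda\delta_a^2\le K(\delta_a+\lambda\sqrt d)\,EB_0(z_a),\qquad \lambda L\bar\delta^2\le K(\bar\delta+\lambda\sqrt d)\sum_aEB_0(z_a).$$
Choose $\eta$, then $\eta'$, then $d_0$ small enough. The negative terms in (8) are then at most half of the positive one. This proves (6) when $\bar\delta\le\eta'$.

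*Step 4: larger deviations.* Suppose $\bar\delta>\eta'$. Move the two atoms of every law continuously outward to $\pm1$, keeping the mean zero and treating a point mass as two equal atoms. This increases each law in convex order, so $P_e$ does not increase. At the end $\bar\delta=2d<\eta'$, so at some moment $\bar\delta=\eta'$.

At that moment, Step 3 and (5) show that the left side of (6) is at least $\kappa\lambda L$. For the original laws it is at least $\kappa\lambda L-L\ln2$. Since $B_0\le\lambda$, this proves (6) for small $d$. ∎

### C. The Excess Rate of a Code

Fix a code with distortion at most $D_*=D_*(d)$. Angle brackets denote expectation followed by averaging over the position $i$, whose index we suppress. For an event, they denote its averaged probability.

Let $\mathbf X^{\setminus i}$ be the source with position $i$ removed, and define
$$z_{ai}=E[Y_{ai}|W_a,\mathbf X^{\setminus i}],\qquad U_{ai}=\operatorname{sgn}z_{ai},$$
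with $\operatorname{sgn}0=1$. Formulas (3) and (4) apply with $Z=(W_a,\mathbf X^{\setminus i})$. They remain valid if $Z$ also includes variables generated from $\mathbf Y_a$ with private randomness.

Define the defect of sensor $a$ and the total excess by
$$\Delta_a=\frac1nE\,\mathrm{KL}\Big(P_{\mathbf Y_a|W_a,\mathbf X}\,\Big\|\prod_iP_{mU_{ai}}(\cdot|X_i)\Big),\qquad \Omega=\frac1n\sum_aH(W_a|\mathbf X)-Lc(m).$$
Let
$$t_a=\frac1n\Big[\sum_iH(Y_{ai}|W_a,\mathbf X)-H(\mathbf Y_a|W_a,\mathbf X)\Big]\ge0 .$$
Then (4) gives
$$\frac1nH(W_a|\mathbf X)=t_a+\langle c(z_a)\rangle,\qquad\Delta_a=t_a+\langle B_0(z_a)\rangle. \tag{9}$$

Apply Lemma 3 conditionally on $\mathbf X^{\setminus i}$. The resulting Bayes errors average to at most $D_*$, so Jensen's inequality and (9) yield
$$\Omega\ge\kappa\sum_a\Delta_a\ge0. \tag{10}$$
The messages are independent given $\mathbf X$, so
$$\frac1nH(W)=C_*+\Omega-\Big[\frac1nH(\mathbf X|W)-H_*\Big]. \tag{11}$$
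It remains to bound the bracket by $\Omega/2$.

### D. Extracting the Votes

The sign $U_{ai}$ depends on the source. The next lemma replaces it by a function of a slightly enlarged message, at a cost linear in the defect. We drop the index $a$.

**Lemma 4.** *There are a variable $T$, generated from $\mathbf Y$ with private randomness, and a function $\mathbf V\in\{\pm1\}^n$ of $\sigma=(W,T)$, such that $\nu_i=E[Y_i|\sigma,\mathbf X^{\setminus i}]$ satisfies*
$$\langle(\nu-mV)^2\rangle\le K\Delta/\lambda,\qquad \frac1nI(\mathbf Y;T|W,\mathbf X)\le K\Delta/\lambda .$$

*Proof. Step 1: the sensor can simulate its signs.* Let $\tilde{\mathbf X}$ be a copy of $\mathbf X$ that is conditionally independent of it given $\mathbf Y$. Let $\tilde{\mathbf U}$ be computed from $(W,\tilde{\mathbf X})$ by the rule that gives $\mathbf U$ from $(W,\mathbf X)$.

Reveal each $Y_j$, $j\ne i$, independently with probability $t$. Consider the law of $Y_i$ given $(W,\mathbf X)$ and the revealed symbols. Let $F(t)$ be its expected relative entropy from $P_{mU_i}(\cdot|X_i)$, averaged over $i$. The chain rule in random order gives $\int_0^1F(t)\,dt=\Delta$, and convexity makes $F$ nondecreasing. Hence $F(\theta)\le\Delta/(1-\theta)$.

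We can generate $\tilde{\mathbf X}^{\setminus i}$ by revealing symbols with probability $\theta$ and filling the other positions with fair signs. So $\bar z_i=E[Y_i|W,\mathbf X^{\setminus i},\tilde{\mathbf X}^{\setminus i}]$ satisfies $\langle B(\bar z,mU)\rangle\le K\Delta$. By (5),
$$\langle(\bar z-mU)^2\rangle\le K\Delta/\lambda .$$
By symmetry the same holds with $\tilde U$ in place of $U$. Therefore $\langle U\ne\tilde U\rangle\le K\Delta/\lambda$.

*Step 2: a noisy report.* Choose $\beta<1/2$ with $\mathrm{kl}(1/2\|\beta)=2J+1$. Let $Q_{\mathbf u}$ be the law of $\mathbf u$ after independent flips of probability $\beta$, and draw $T$ from $Q_{\tilde{\mathbf U}}$. Convexity and Step 1 give
$$I(\mathbf Y;T|W,\mathbf X)+E\,\mathrm{KL}(P_{T|W,\mathbf X}\|Q_{\mathbf U})=E\,\mathrm{KL}(P_{T|\mathbf Y,\mathbf X}\|Q_{\mathbf U})\le Kn\Delta/\lambda. \tag{12}$$
This proves the second claim.

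Conditioning also on $T$ increases the relative entropy that defines $n\Delta$ by $I(\mathbf Y;T|W,\mathbf X)$. Thus $\langle B(\nu,mU)\rangle\le K\Delta$, and
$$\langle(\nu-mU)^2\rangle\le K\Delta/\lambda. \tag{13}$$

*Step 3: the report nearly determines the signs.* Draw $\mathbf X'$ independently from the law of $\mathbf X$ given $\sigma$. Compute $\mathbf U'$ from $(W,\mathbf X')$, and put $\omega=\langle U\ne U'\rangle$. We bound
$$\mathcal I=I(\mathbf X';T|W,\mathbf X)=H(\mathbf X'|W,\mathbf X)-H(\mathbf X|\sigma)$$
from both sides.

Let $\mathcal H=-\langle\ln[(1+\theta mXU)/2]\rangle$. Predicting $X_i'$ from $U_i$ and using exchangeability gives
$$H(\mathbf X'|W,\mathbf X)\le n(\mathcal H+2J\omega).$$
By (13),
$$H(\mathbf X|\sigma)\ge\sum_iH(X_i|\sigma,\mathbf X^{\setminus i})\ge n(\mathcal H-K\Delta/\lambda).$$
Hence $\mathcal I/n\le2J\omega+K\Delta/\lambda$.

On the event $U_i\ne U_i'$, exchangeability makes $T_i\ne U_i$ with probability exactly $1/2$. Therefore
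$$\mathcal I+E\,\mathrm{KL}(P_{T|W,\mathbf X}\|Q_{\mathbf U})=E\,\mathrm{KL}(P_{T|W,\mathbf X,\mathbf X'}\|Q_{\mathbf U})\ge n\omega\,\mathrm{kl}(1/2\|\beta).$$
With (12) and the choice of $\beta$, the two bounds give $\omega\le K\Delta/\lambda$.

Let $V_i$ be the most probable value of $U_i$ given $\sigma$. Then $\langle V\ne U\rangle\le\omega$, and (13) completes the proof. ∎

Apply Lemma 4 to all sensors, with independent private randomness. Write $\sigma=(\sigma_1,\dots,\sigma_L)$, and let $\sigma_{-b}$ omit sensor $b$. The variables $T_a$ exist only in the proof, and the observer does not receive them. Put
$$\varepsilon=\frac{\Omega}{\lambda L}.$$
By (10),
$$\frac1L\sum_a\langle(\nu_a-mV_a)^2\rangle\le K\varepsilon. \tag{14}$$

### E. Statistics of the Votes

At each position define
$$S=\sum_aV_a,\qquad S_b=S-V_b,\qquad N=\#\{a:V_a\ne X\}.$$
Let $\tau_i=E[X_i|\sigma,\mathbf X^{\setminus i}]$, and let $\tau_{bi}$ be the same with $\sigma_{-b}$ in place of $\sigma$. Finally put $f(k)=\ln(1+e^{2\gamma(2k-L)})$, so that $H_*=Ef(M)$ for $M$ binomial$(L,\rho)$.

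**Lemma 5.** *The following bounds hold.*

*(a) $\langle(\tau-\tanh\gamma S)^2\rangle\le K\varepsilon$, and $\langle(\tau_b-\tanh\gamma S_b)^2\rangle\le K\varepsilon$ for each $b$.*

*(b) $\langle\hat X\ne\operatorname{sgn}S\rangle\le K\varepsilon$.*

*(c) $\langle f(N)\rangle\le H_*+KL\varepsilon$.*

*Proof.* Fix $i$ and $\mathbf X^{\setminus i}=v$, and put $e_a^2=E[(\nu_a-mV_a)^2|v]$. Call $(i,v)$ *regular* if $\sum_ae_a^2\le\eta^2L$, for a small constant $\eta$. By (14), the other pairs have averaged probability at most $K\varepsilon$.

Given also $X_i=x$, the sensors are independent. By (3) and $E[\nu_a|v]=0$, the probabilities $\rho_a=P(V_a\ne x|v,x)$ satisfy
$$|\rho_a-\rho|\le2e_a .$$

(a) Put
$$\zeta_a=\operatorname{artanh}(\theta\nu_a)-\gamma V_a,\qquad\Theta_a=\gamma xV_a-|\zeta_a| .$$
Then $\tau=\tanh(\gamma S+\sum_a\zeta_a)$ and $|\zeta_a|\le K|\nu_a-mV_a|$. The $\Theta_a$ are bounded and independent, with means at least $\gamma\theta m-Ke_a$. For a regular pair and a small constant $s>0$, Hoeffding's lemma gives
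$$E\big[e^{-s\sum_{a\in A}\Theta_a}\,\big|\,v,x\big]\le Ke^{-\kappa L}$$
whenever $A$ omits at most two sensors.

The mean value theorem and Cauchy–Schwarz give
$$(\tau-\tanh\gamma S)^2\le KL\sum_a\zeta_a^2\exp\Big(-s\sum_{a'\ne a}\Theta_{a'}\Big).$$
Thus regular pairs contribute at most $KL^2e^{-\kappa L}\varepsilon\le K\varepsilon$. The other pairs contribute at most $K\varepsilon$. The proof for $\tau_b$ is the same, with sensor $b$ omitted.

(b) By Lemma 4 and (10),
$$\sum_a\langle c(\nu_a)\rangle\le\frac1n\sum_aI(\mathbf Y_a;\sigma_a|\mathbf X)\le Lc(m)+K\Omega .$$
Apply Lemma 3 to the $\nu_a$, conditionally on $\mathbf X^{\setminus i}$. The error of $\operatorname{sgn}S$ is at least the Bayes error, so
$$\langle N>l\rangle\ge D_*e^{-K\Omega/\lambda}\ge D_*-KLD_*\varepsilon\ge D_*-K\varepsilon .$$
The last step uses $D_*\le e^{-\kappa L}$.

Let $\mathcal M=\{\hat X\ne\operatorname{sgn}S\}$. Since $L$ is odd, $|S|\ge1$. By (a),
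$$K\varepsilon\ge\langle\hat X\ne X\rangle-\langle N>l\rangle=\langle1_{\mathcal M}\,\tau\operatorname{sgn}S\rangle\ge\tfrac12\langle\mathcal M\rangle\tanh\gamma-K\varepsilon .$$
This proves (b). It also follows that
$$\langle N>l\rangle\le D_*+K\varepsilon. \tag{15}$$

(c) Let $M^\circ$ be binomial$(2l,\rho)$, and put
$$\chi=\frac{E[f(M^\circ+1)-f(M^\circ)]}{P(M^\circ=l)},\qquad\tilde f(k)=f(k)-\chi\,1\{k>l\}.$$
For every integer $j$,
$$\frac{P(M^\circ=l+j)}{P(M^\circ=l)}\le e^{-2\gamma j},\qquad 0\le f(l+j+1)-f(l+j)\le\min\{4\gamma,e^{2\gamma(2j+1)}\}.$$
Hence $0\le\chi\le K$.

The expectation $E[\tilde f(N)|v,x]$ is a multilinear function of $(\rho_1,\dots,\rho_L)$. At $(\rho,\dots,\rho)$ it equals $H_*-\chi D_*$, and its gradient vanishes by the choice of $\chi$.

For small $s>0$, the second difference of $\tilde f$ at $k$ is at most $Ke^{-s(L-2k)}$ in absolute value. For a regular pair, the average parameter stays below $\rho+2\eta$ on the segment from $(\rho,\dots,\rho)$ to $(\rho_a)_a$, and this is bounded away from $1/2$. Hoeffding's lemma bounds every mixed second derivative on that segment by $Ke^{-\kappa L}$. The Taylor remainder is thus at most
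$$Ke^{-\kappa L}\Big(\sum_ae_a\Big)^2\le K\sum_ae_a^2 .$$
For the other pairs use $|\tilde f|\le KL$. Averaging gives
$$\langle\tilde f(N)\rangle\le H_*-\chi D_*+KL\varepsilon .$$
Adding $\chi$ times (15) proves (c). ∎

### F. Replica Analysis

Draw $\sigma'$ from the law of $\sigma$ given $W$, independently of everything else given $W$. Primes now refer to this replica. In particular, $N'$ counts the replica votes that differ from the true $X$.

The pair $(\sigma,\sigma')$ is exchangeable given $W$, and $\hat{\mathbf X}$ is a function of $W$. By Lemma 5(b), the event
$$\mathcal B=\{\operatorname{sgn}S\ne\hat X\}\cup\{\operatorname{sgn}S'\ne\hat X\}$$
satisfies $\langle\mathcal B\rangle\le K\varepsilon$. So the two elections almost always have the same winner. The next lemma is the central step. It shows that when this winner is wrong, the replica rarely gives it a larger margin.

**Lemma 6.** $\ \langle N'>N>l\rangle\le K\varepsilon$.

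*Proof. Step 1: replacing one sensor.* Fix $b$. Let $\tilde{\mathbf Y}$ be a fresh observation of $\mathbf X$ with noise $p$, independent of everything else given $\mathbf X$. We claim that
$$I(\sigma'_{-b};\mathbf Y_b\,|\,\mathbf X,\sigma_{-b})\le H(\tilde{\mathbf Y}|\sigma'_{-b})-H(\tilde{\mathbf Y}|\sigma_{-b}). \tag{16}$$
The left side equals $H(\sigma'_{-b}|\mathbf X,\sigma_{-b})-H(\sigma'_{-b}|W)$. Its two terms satisfy
$$H(\sigma'_{-b}|\mathbf X,\sigma_{-b})\le H(\sigma'_{-b}|W_{-b},\tilde{\mathbf Y}),$$
$$H(\sigma'_{-b}|W)=H(\sigma_{-b}|W)\ge H(\sigma_{-b}|W_{-b},\mathbf Y_b)=H(\sigma_{-b}|W_{-b},\tilde{\mathbf Y}).$$
Both $\sigma_{-b}$ and $\sigma'_{-b}$ contain $W_{-b}$, and they have the same law. Subtracting proves (16).

*Step 2: the right side of (16).* Put $h(k)=\operatorname{artanh}(\theta\tanh\gamma k)$, so that $|h|\le J$. Bound the first entropy from above by predicting $\tilde Y_i$ with the law proportional to $e^{yh(S'_b)}$. Bound the second from below by
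$$\sum_iH(\tilde Y_i|\sigma_{-b},\mathbf X^{\setminus i}).$$
By Lemma 5(a), this sum is within $Kn\varepsilon$ of the cross entropy for the predictor proportional to $e^{yh(S_b)}$. The normalizing constants cancel by exchangeability. So the right side of (16), divided by $n$, is at most
$$\theta\langle X\,[h(S_b)-h(S'_b)]\rangle+K\varepsilon .$$
Exchangeability also allows us to replace $X$ by $X-\hat X$. The first term becomes
$$2\theta\big\langle1\{\hat X\ne X\}\,[h(\hat XS'_b)-h(\hat XS_b)]\big\rangle .$$

Let $N_b$ and $N_b'$ count wrong votes among the sensors other than $b$. For $j\ge0$ define
$$\mathcal E_{bj}=\{N_b=l+j,\ N'_b>N_b\},\qquad g_j=2\theta\,[J-h(2j)]\ge0 .$$
If $\hat X\ne X$ and $\mathcal B$ does not occur, then $\hat XS_b=2(N_b-l)\ge0$. The bracket is then positive only when $N_b'>N_b$. Therefore
$$\frac1n\big[H(\tilde{\mathbf Y}|\sigma'_{-b})-H(\tilde{\mathbf Y}|\sigma_{-b})\big]\le\sum_jg_j\langle\mathcal E_{bj}\rangle+K\varepsilon. \tag{17}$$

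*Step 3: the left side of (16).* Given $(\mathbf X,\sigma_{-b})$, the errors in $\mathbf Y_b$ are independent with probability $p$. The events $\mathcal E_{bj}$ are determined by $(\mathbf X,\sigma_{-b},\sigma'_{-b})$. On $\mathcal E_{bj}$, test the error probability $p$ against a number $r_j\in[p,1-p]$. The variational bound for relative entropy shows that the left side of (16), divided by $n$, is at least
$$\sum_j\Big\langle1_{\mathcal E_{bj}}\Big[1\{Y_b\ne X\}\ln\frac{r_j}p+1\{Y_b=X\}\ln\frac{1-r_j}{1-p}\Big]\Big\rangle. \tag{18}$$

Given $(\mathbf X,\sigma,\sigma')$, the symbol $Y_b$ has law $P_{\nu_b}(\cdot|X)$. For any $\eta\in(0,1)$, it therefore differs from $V_b$ with conditional probability at most
$$K(1-\nu_bV_b)\le K\big[d+\eta+(\nu_b-mV_b)^2/\eta\big].$$
We use this bound to replace $Y_b$ by $V_b$ in (18). Define
$$w_j^+=\frac1L\sum_b\langle\mathcal E_{bj},\,V_b\ne X\rangle,\qquad w_j^-=\frac1L\sum_b\langle\mathcal E_{bj},\,V_b=X\rangle .$$
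Averaging (16)–(18) over $b$ and using (14), we obtain
$$\sum_j\Big[w_j^+\Big(\ln\frac{r_j}p-g_j\Big)+w_j^-\Big(\ln\frac{1-r_j}{1-p}-g_j\Big)\Big]\le K(d+\eta)\sum_j(w_j^++w_j^-)+\frac{K\varepsilon}\eta. \tag{19}$$

*Step 4: counting votes.* Put $\pi_j=\langle N=l+j+1,\ N'>N\rangle$. On this event, each of the more than $L/2$ wrong sensors $b$ satisfies $\mathcal E_{bj}$. Conversely, $\mathcal E_{b,j+1}$ together with $V_b=X$ implies this event, and fewer than $L/2$ sensors are then correct. Finally, $\mathcal E_{b0}$ together with $V_b=X$ gives $N=l<N'$, which implies $\mathcal B$. Thus
$$w_{j+1}^-\le\frac{\pi_j}2\le w_j^+,\qquad w_0^-\le K\varepsilon. \tag{20}$$

The coefficients of $w_j^-$ in (19) are bounded and nonpositive. Hence (19) and (20) give
$$\sum_jw_j^+\,\Gamma_j(r)\le K(d+\eta)\sum_jw_j^++\frac{K\varepsilon}\eta, \tag{21}$$
where
$$\Gamma_j(r)=\ln\frac{r_j(1-r_{j+1})}{p(1-p)}-g_j-g_{j+1}.$$

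*Step 5: choosing the test.* We need a sequence $r$ with $\inf_j\Gamma_j(r)>0$. First evaluate the $g_j$ at $d=0$. With $q=p/(1-p)$,
$$e^{g_j+g_{j+1}}=\Big(\frac{1+q^{2j-1}}{1+q^{2j+3}}\Big)^{\theta}\le1+\theta q^{2j-1}(1-q^4).$$
Since $p(1-p)(1-q^2)/q=\theta$, this gives
$$p(1-p)\,e^{g_j+g_{j+1}}\le p(1-p)+\theta^2q^{2j}(1+q^2).$$
For $\bar r_j=p+\theta q^{2j}\in[p,1-p]$, direct multiplication gives
$$\bar r_j(1-\bar r_{j+1})=p(1-p)+\theta^2q^{2j}\big(1+q+q^2-q^{2j+2}\big)\ge p(1-p)+\theta^2q^{2j}(1+q).$$
Because $q>q^2$, we have $\Gamma_j(\bar r)>0$ for every $j$.

For the constant sequence $1/2$, the numbers $\Gamma_j$ are bounded and tend to $-\ln(1-\theta^2)>0$. Each $\Gamma_j$ is concave in $r$. Hence $r_j=(1-s)\bar r_j+s/2$, with a sufficiently small $s>0$, satisfies $\inf_j\Gamma_j(r)\ge\kappa$.

As $d\to0$, the $g_j$ converge uniformly in $j$ to their values at $d=0$. So the same sequence works for all small $d$. Choosing $\eta$ and $d_0$ small in (21) yields $\sum_jw_j^+\le K\varepsilon$. By (20), $\sum_j\pi_j\le K\varepsilon$, which is the assertion. ∎

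### G. Proofs of the Propositions

*Proof of Proposition 1.* Achievability was given in Section II-B. For the converse, observe that
$$f(N)=\ln(2\cosh\gamma S)-\gamma XS .$$
This is the logarithmic loss of predicting $X$ from $S$ with the ideal posterior. The replica is generated from $W$ alone, so
$$\frac1nH(\mathbf X|W)\le\frac1n\sum_iH(X_i|W)\le\langle f(N')\rangle .$$
By exchangeability and Lemma 6,
$$\begin{aligned}\langle f(N')-f(N)\rangle&=\gamma\langle(X-\hat X)(S-S')\rangle\\&=4\gamma\langle1\{\hat X\ne X\}(N'-N)\rangle\\&\le4\gamma L\big[\langle N'>N>l\rangle+\langle\mathcal B\rangle\big]\le KL\varepsilon .\end{aligned}$$
Together with Lemma 5(c), this gives
$$\frac1nH(\mathbf X|W)-H_*\le KL\varepsilon=\frac{K\Omega}{\ln(1/d)} .$$
The constant depends only on $p$, so for small $d_0$ the right side is at most $\Omega/2$. By (11), every code with distortion at most $D_*(d)$, where $0<d<d_0$, satisfies
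$$\sum_aR_a\ge\frac1nH(W)\ge C_*(d)+\frac\Omega2\ge C_*(d). \tag{22}$$

Now let $0\le d<d_0$, and consider codes whose distortions have upper limit at most $D_*(d)$. Since $D_*$ is strictly increasing, (22) eventually applies with any $d'\in(d,d_0)$. Let $d'\downarrow d$ and use the continuity of $C_*$. ∎

*Proof of Proposition 2.* Sufficiency follows from the Slepian–Wolf theorem [14]. For necessity, note that codes computing the majority with vanishing symbol error have distortions tending to $D_*(0)$. For any codes with this limiting distortion, (22) gives
$$\liminf\frac1nH(W)\ge C_*(0)=H(Y_1,\dots,Y_L).$$
Since $W$ is a function of the observations, $\frac1nH(\mathbf Y_1,\dots,\mathbf Y_L|W)\to0$. Consequently,
$$\sum_{a\in A}R_a\ge\frac1nH(W_A|\mathbf Y_{A^c})\ge H(Y_A|Y_{A^c})-o(1).\qquad∎$$

## V. Discussion

For odd $L$ and $0<d<d_0(p)$, the proof also shows that exchangeable sensors and majority voting, which are assumptions in [1], are forced by optimality. If a code with distortion at most $D_*(d)$ has sum rate within $\delta$ of $C_*(d)$, then (22) gives $\Omega\le2\delta$. By (10), every sensor then has defect at most $K\delta$ from the same symmetric test channel. By Lemma 5(b), the output agrees with the majority of the extracted votes at all but an expected fraction $K\delta$ of the positions.

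In the same range, using fewer sensors is strictly worse. A silent sensor has $z_a=0$ and hence defect at least $\kappa\ln(1/d)$. By (10) and (22), it raises the required sum rate by at least $\kappa\ln(1/d)$.

Three cases remain outside our results: even $L$, coarse quantization, and the optimization over an unlimited number of sensors. In particular, the critical noise level of [1] concerns vanishing rate per sensor, which lies outside the range solved here. Inequality (16) holds for every code. The restriction to small $d$ enters in the one-symbol inequality, in the replacement of observations by votes and the choice of test in Lemma 6, and in the final comparison with the excess rate.
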